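# The Cost of Eliminating Disjunction under Strong, Uniform, and Head–Body Relativized Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Woltran's $\langle H,B\rangle$-equivalence compares the answer sets of two propositional programs in all contexts with head atoms from $H$ and body atoms from $B$. It specifies when a program may be replaced by a simpler one, for instance by one without disjunction. We determine how large such a replacement has to be. Suppose that $H\neq\emptyset$, that $H\cup B$ is the whole universe $U$ of $n$ atoms, and that answer sets are compared in full, without hidden atoms. Among programs with $m$ rules that have a normal equivalent, the worst-case number of rules in the smallest one is
$$2^n\cdot\min\{(3/2)^{|H|},\,m^K\},\qquad K=(|B\setminus H|+1)\cdot 2^{|U\setminus B|},$$
up to a factor $2^{o(n)}$ and up to replacing $m$ by a polynomial in $m$ and $n$. The lower bound is unconditional, and it persists if the replacement may use disjunctions of any fixed width. For inputs of polynomial size, the cost is $2^{n\pm o(n)}$ under strong equivalence and $3^{n\pm o(n)}$ under uniform equivalence. The cost rises from the first value to the second when about $\log n$ atoms are excluded from the bodies of contexts, or about $n/\log n$ atoms from their heads.

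## 1 Introduction

Whether one logic program can stand in for another depends on the rules that may later be added to it. Strong equivalence (Lifschitz et al. 2001) admits arbitrary rules, and uniform equivalence (Eiter and Fink 2003) admits only facts. Woltran (2008) placed both in a family with two parameters: an alphabet $H$ for the heads of the added rules and an alphabet $B$ for their bodies. He gave one semantical characterization for the whole family and proposed it as a basis for program simplification. His running example replaces a disjunctive fact by two normal rules.

It is well understood when such a replacement exists. Eiter et al. (2004) showed that disjunction can always be eliminated under uniform equivalence, and that under strong equivalence this is possible exactly when the models of reducts satisfy an intersection condition. Pührer et al. (2008) gave criteria for $\langle H,B\rangle$-equivalence; see also Eiter et al. (2013). Less is known about size. The known rewritings are exponential, and Eiter et al. (2004) showed that polynomial ones do not exist in general unless the polynomial hierarchy collapses. This does not determine the exponent or its dependence on the alphabets. We therefore ask:

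> Given alphabets $H$ and $B$, and a program with $n$ atoms and $m$ rules that is $\langle H,B\rangle$-equivalent to some normal program, how many rules may the smallest such normal program need?

Our main result answers this question whenever $H\ne\emptyset$ and $H\cup B$ is the universe $U$. This range contains all of Woltran's *body-relativized* notions ($H=U$), and all of his *head-relativized* notions ($B=U$) other than ordinary equivalence. Put
$$K=(|B\setminus H|+1)\cdot 2^{|U\setminus B|},\qquad \Phi(m)=2^n\cdot\min\{(3/2)^{|H|},\,m^K\}.\tag{1}$$
We show that $n\cdot\Phi(m+n+2)$ rules always suffice (Theorem 1). Conversely, some programs with at most $n^3m^4$ rules need $2^{-o(n)}\cdot\Phi(m)$ rules, even if disjunctions of a fixed width may be kept (Theorem 2). No complexity-theoretic assumption is used. As in Woltran's framework, entire answer sets are compared, so translations that hide auxiliary atoms are not covered.

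The formula shows that the two alphabets act very differently. Starting from strong equivalence, excluding an atom from the bodies of contexts doubles $K$, whereas excluding it from the heads adds one. For inputs of polynomial size, the base of the exponential thus changes from $2$ to $3$ after about $\log n$ exclusions of the first kind, but only after about $n/\log n$ of the second (Section 5).

The construction also shows how sensitive the replacement in Woltran's example is. For certain acyclic programs with one disjunctive fact, replacing that fact by two normal rules preserves uniform equivalence. If a single designated atom is admitted in the bodies of contexts, a normal equivalent still exists, but it needs $3^{n-o(n)}$ rules (Section 6).

Two ingredients of the lower bound come from earlier work. One is the saturation technique of Eiter and Gottlob (1995). The other is the use of checksums on blocks of logarithmic length, as in the separation of conjunctive from disjunctive normal forms by Miltersen et al. (2005).

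## 2 Background

We fix a universe $U$ of $n\geq1$ atoms. The symbol $\subset$ denotes proper inclusion, and logarithms are binary. A rule $\rho$ has the form
$$\mathit{hd}(\rho)\leftarrow \mathit{pos}(\rho),\ \mathit{not}\ \mathit{neg}(\rho),$$
where the three parts are sets of atoms, not all empty. The head is read as a disjunction, and $\mathit{not}$ applies to each atom of $\mathit{neg}(\rho)$. A rule with an empty head is a *constraint*. A program $P$ is a set of rules, and $|P|$ is their number. The *width* of $P$ is the largest size of a head. Programs of width at most one are *normal*.

A set $Y\subseteq U$ *violates* $\rho$ if it contains $\mathit{pos}(\rho)$ and is disjoint from $\mathit{hd}(\rho)\cup\mathit{neg}(\rho)$. It is a *model* of $P$, written $Y\models P$, if it violates no rule of $P$. The *reduct* $P^Y$ consists of the rules $\mathit{hd}(\rho)\leftarrow\mathit{pos}(\rho)$ with $\rho\in P$ and $\mathit{neg}(\rho)\cap Y=\emptyset$. The set $Y$ is an *answer set* of $P$ if it is a minimal model of $P^Y$ (Gelfond and Lifschitz 1991).

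Let $H,B\subseteq U$. A *context* is a program whose head atoms lie in $H$ and whose body atoms lie in $B$. Programs $P$ and $Q$ are *$\langle H,B\rangle$-equivalent*, written $P\equiv Q$, if $P\cup R$ and $Q\cup R$ have the same answer sets for every context $R$. The choice $H=B=U$ gives strong equivalence, and $H=U$, $B=\emptyset$ gives uniform equivalence (Woltran 2008).

Write $X\preceq Z$ if $X\cap H\subseteq Z$ and $Z\cap B\subseteq X$. This relation is reflexive and transitive. Let
$$M_Y(P)=\{Z\subset Y\mid Z\models P^Y\},$$
$$D_Y(P)=\{X\subset Y\mid X\preceq Z\text{ for some }Z\in M_Y(P)\}.$$
A model $Y$ of $P$ is *$H$-total* if no member of $M_Y(P)$ contains $Y\cap H$. In that case no member of $D_Y(P)$ contains $Y\cap H$ either.

We use Woltran's characterization in the following form.

**Proposition 1** (Woltran 2008). *$P\equiv Q$ holds iff $P$ and $Q$ have the same $H$-total models and $D_Y(P)=D_Y(Q)$ for each such model $Y$.*

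*Proof.* Lemma 4 of that paper, with its Definition 7, states the following. Every answer set of $P\cup R$ is one of $Q\cup R$, for all contexts $R$, iff every $H$-total model $Y$ of $P$ satisfies $Y\models Q$ and $M_Y(Q)\subseteq D_Y(P)$. Such a $Y$ is then $H$-total for $Q$. Since $\preceq$ is reflexive and transitive, the inclusion is equivalent to $D_Y(Q)\subseteq D_Y(P)$. Now apply this in both directions. ∎

## 3 The Elimination Problem

We first single out the programs from which disjunction can be removed.

**Definition 1.** A program $P$ is *closed* (for $H$ and $B$) if $D_Y(P)$ is closed under binary intersections for every $H$-total model $Y$ of $P$.

**Lemma 1.** *A program $P$ is closed iff $Z_1\cap Z_2\in D_Y(P)$ for all $H$-total models $Y$ of $P$ and all $Z_1,Z_2\in M_Y(P)$. Every program that is $\langle H,B\rangle$-equivalent to a normal program is closed.*

*Proof.* The first claim holds because $M_Y(P)\subseteq D_Y(P)$, and because $X_1\preceq Z_1$ and $X_2\preceq Z_2$ imply $X_1\cap X_2\preceq Z_1\cap Z_2$. The reduct of a normal program is a set of Horn clauses, whose models are closed under intersection. So normal programs are closed, and the second claim follows from Proposition 1. ∎

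Theorem 1 will give the converse of the second claim. The resulting criterion is a version of those of Eiter et al. (2004) and Pührer et al. (2008), and we claim no novelty for it. Our subject is the following quantity.

**Definition 2.** Let $\mathrm{cost}_{\langle H,B\rangle}(m)$ be the least $N$ such that every closed program over $U$ with at most $m$ rules is $\langle H,B\rangle$-equivalent to a normal program with at most $N$ rules.

**Example 1.** Let $U=Y=\{a,b\}$ and $P=\{a\vee b\leftarrow\}$, so that $M_Y(P)=\{\{a\},\{b\}\}$. For $H=B=U$ we have $D_Y(P)=M_Y(P)$, and $P$ is not closed. For $H=U$ and $B=\{a\}$ we have $\emptyset\preceq\{b\}$. Now $P$ is closed, and it is equivalent to $\{a\leftarrow\mathit{not}\ b;\ b\leftarrow\mathit{not}\ a\}$. ⋄

From here on, $p=|U\setminus B|$ and $q=|B\setminus H|$. Thus $K=(q+1)2^p$ in (1).

## 4 Size Bounds for $\langle H,B\rangle$-Equivalence

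### 4.1 The Upper Bound

Let $P$ be a closed program with at most $m$ rules, and let $Y$ be an $H$-total model of $P$. Every $S\subseteq Y$ is contained in a least member of $D_Y(P)\cup\{Y\}$, which we denote by $\mathrm{cl}_Y(S)$. We shall describe $D_Y(P)$ by rules that derive $\mathrm{cl}_Y(S)$ from $S$. The task is to do this with few sets $S$.

The *generators* for $Y$ are the sets
$$\emptyset,\qquad Y\cap H\cap B,\qquad \{x\}\ \ (x\in H),\qquad \mathit{pos}(\rho)\cap H\cap B\ \ (\rho\in P).$$
Let $\mathcal S_Y$ consist of those subsets of $Y\cap H$ that are unions of $K$ generators, with repetitions allowed. Then
$$|\mathcal S_Y|\le\min\{2^{|Y\cap H|},\,(m+n+2)^K\}.\tag{2}$$

**Lemma 2.** *If $X\subset Y$ and $X\notin D_Y(P)$, then some $S\in\mathcal S_Y$ satisfies $S\subseteq X$ and $\mathrm{cl}_Y(S)\not\subseteq X$.*

*Proof.* Suppose that $S\subseteq X\cap H$ and $\mathrm{cl}_Y(S)\subseteq X$, and put $J=\mathrm{cl}_Y(S)\cap(B\setminus H)$. We show that adding at most $2^p$ generators to $S$ gives a set $S'\subseteq X\cap H$ with
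$$\mathrm{cl}_Y(S')\not\subseteq X\qquad\text{or}\qquad J\subset \mathrm{cl}_Y(S')\cap(B\setminus H).\tag{3}$$
When this step is iterated from $S=\emptyset$, the second alternative can occur at most $q$ times. So the lemma follows after at most $q+1$ steps.

For each $T\subseteq Y\setminus B$, let $Z_T=(X\cap H\cap B)\cup J\cup T$. This is a subset of $Y$. If $T$ contains $(X\cap H)\setminus B$, then $X\preceq Z_T$, and hence $Z_T\notin M_Y(P)$. Therefore one of the following cases applies, and we choose a generator $G_T$ accordingly.

- (a) Some $x\in(X\cap H)\setminus B$ is missing from $T$. Take $G_T=\{x\}$.
- (b) $Z_T=Y$. Take $G_T=Y\cap H\cap B$.
- (c) $Z_T$ violates a rule $\rho$ of $P^Y$. Take $G_T=\mathit{pos}(\rho)\cap H\cap B$.

In each case $G_T\subseteq X\cap H$. Let $S'$ be the union of $S$ and all the sets $G_T$.

Assume that (3) fails. Since $\mathrm{cl}_Y$ is monotone, the set $X'=\mathrm{cl}_Y(S')$ then satisfies $X'\subseteq X$ and $X'\cap(B\setminus H)=J$. As $X'\neq Y$, there is a $Z\in M_Y(P)$ with $X'\preceq Z$. This $Z$ belongs to $D_Y(P)$, and it contains $S'$ because $S'\subseteq X'\cap H$. Hence $X'\subseteq Z$, and so $Z\cap B=X'\cap B$.

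For $T=Z\setminus B$ we now have
$$G_T\subseteq Z\subseteq Z_T\qquad\text{and}\qquad Z_T\setminus Z\subseteq H\cap B.$$
In case (a) this gives $x\in T$. In case (b) it gives $Z=Y$. In case (c) it shows that $Z$ violates $\rho$. Each is a contradiction. ∎

**Theorem 1.** *For all $H,B\subseteq U$, every closed program $P$ with at most $m$ rules is $\langle H,B\rangle$-equivalent to a normal program with at most $n\cdot\Phi(m+n+2)$ rules.*

*Proof.* Each $Y\subseteq U$ contributes rules to a program $Q$. If $Y$ is an $H$-total model of $P$, it contributes
$$x\leftarrow S,\ \mathit{not}\ (U\setminus Y)\qquad(S\in\mathcal S_Y,\ x\in\mathrm{cl}_Y(S)).$$
Otherwise it contributes the constraint $\leftarrow Y,\mathit{not}\ (U\setminus Y)$, and is thus not a model of $Q$. The size bound follows from (2) and $\sum_Y2^{|Y\cap H|}=2^n(3/2)^{|H|}$.

Let $Y$ be an $H$-total model of $P$. The reduct $Q^Y$ retains exactly the contributions of the sets $Y'\supseteq Y$. We examine them on subsets of $Y$.

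- By Lemma 2 and the definition of $\mathrm{cl}_Y$, the contribution of $Y$ itself is satisfied exactly by the members of $D_Y(P)\cup\{Y\}$.
- A constraint contributed by $Y'\supset Y$ is satisfied by every subset of $Y$.
- If $Y'\supset Y$ is an $H$-total model of $P$, then $P^{Y'}\subseteq P^Y$ gives $M_Y(P)\cup\{Y\}\subseteq M_{Y'}(P)$. So all members of $D_Y(P)\cup\{Y\}$ lie in $D_{Y'}(P)$ and satisfy the contribution of $Y'$.

Thus $Y\models Q$ and $M_Y(Q)=D_Y(P)$. It follows that $Y$ is $H$-total for $Q$ and that $D_Y(Q)=D_Y(P)$. Proposition 1 yields $P\equiv Q$. ∎

### 4.2 Checksum Programs

For the rest of Section 4, assume that $H\neq\emptyset$ and $H\cup B=U$. Fix $d\ge1$, the width allowed in the replacement. Constants in $O(\cdot)$ may depend on $d$, and $n$ is large in terms of $d$. Put
$$\ell=6\lfloor(\log n)/12\rfloor,\qquad \lambda=3(d+2)\ell,\qquad \Gamma=\mathbb Z/(d+2)\mathbb Z.$$
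Note that $2^\ell\le\sqrt n$.

Our programs guess a non-zero value of a checksum by disjunction, and verify the guess with one of $d+1$ counters. A rule of width $d$ misses some counter, which will force it to specify almost all data entering the checksum. To make the program closed, we require the guess only when the data are complete. Completeness is tested on groups of data, and $K$ governs how many groups are available.

A *layout* consists of the following pairwise disjoint sets of atoms:

- a singleton $\{a\}\subseteq H$;
- a set $W\subseteq H\setminus B$;
- a set $C=\{c_1,\dots,c_k\}\subseteq B\setminus H$, where $k\geq0$;
- for each $\sigma\in\Gamma\setminus\{0\}$, a *counter* $V_\sigma=\{z^\sigma_{j,e}\mid 0\le j\le r,\ e\in\Gamma\}$, with *start atom* $z^\sigma_{0,0}$;
- *blocks* $E_1,\dots,E_r$ of $\ell$ atoms each, where $r\geq1$.

Of the blocks, $s$ are declared *active*, and these must lie in $H$. The others are *passive*. The layout also specifies a *group* $G(i,T)$ for every $0\le i\le k$ and $T\subseteq W$. A group is a possibly empty set of active blocks. We write $A$ for the union of $\{a\}$, $W$, $C$ and the counters.

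A *pattern* of $E_j$ is a pair $(F,S)$ with $F\subseteq S\subseteq E_j$ and
$$|F|=\ell/3,\ |S|=2\ell/3\ \text{ if $E_j$ is active},\qquad |F|=|S|=\ell/2\ \text{ if $E_j$ is passive}.$$
The sets $S$ occurring in patterns are *admissible*. Let $\Pi_j$ be the set of patterns of $E_j$. Its size is a largest trinomial or binomial coefficient, so
$$|\Pi_j|\ge \frac{3^\ell}{(\ell+1)^2}\ \text{ if $E_j$ is active},\qquad |\Pi_j|\ge \frac{2^\ell}{\ell+1}\ \text{ if $E_j$ is passive}.\tag{4}$$
A *box* is a set of the form
$$\{(F,S)\in\Pi_j\mid L_1\subseteq F,\ L_2\cap F=\emptyset,\ L_3\cap S=\emptyset\},\qquad L_1,L_2,L_3\subseteq E_j.$$

**Lemma 3.** *There is a map $\chi_j:\Pi_j\to\Gamma$ that takes all values on every box with at least $\lambda$ elements.*

*Proof.* Choose $\chi_j$ uniformly at random. There are at most $8^\ell$ boxes, so the probability of failure is at most
$$8^\ell(d+2)\Big(1-\frac1{d+2}\Big)^\lambda\le(d+2)\,8^\ell\exp(-3\ell)<1.\qquad∎$$

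Fix such maps. A *configuration* $\kappa=((F_j,S_j))_{j\le r}$ chooses a pattern of every block. Its *checksum* is $\sum_j\chi_j(F_j,S_j)$.

The *checksum program* $P$ of the layout has the following rules. Here $\sigma$ and $\tau$ range over $\Gamma\setminus\{0\}$, and $e$ ranges over $\Gamma$.

- **(R1)** $\leftarrow\mathit{not}\ x$ for $x\in A$; $\ \leftarrow x$ for every atom $x$ outside the layout; and $\leftarrow S,\mathit{not}\ (E_j\setminus S)$ for every $S\subseteq E_j$ that is not admissible.
- **(R2)** $x\leftarrow\mathit{not}\ (E_j\setminus S)$ for passive $E_j$, admissible $S\subseteq E_j$, and $x\in S$.
- **(R3)** $x\leftarrow a$ for $x\in A$; and $x\leftarrow a,\mathit{not}\ (E_j\setminus S)$ for active $E_j$, admissible $S\subseteq E_j$, and $x\in S$.
- **(R4)** $a\leftarrow F$ for every set $F$ of $\ell/3+1$ atoms from one active block.
- **(R5)** $a\leftarrow z,x$ for $z\in V_\sigma$ and $x\in W\cup V_\tau$, where $\tau\ne\sigma$.
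- **(R6)** $z^\sigma_{j,\,e+\chi_j(F,S)}\leftarrow z^\sigma_{j-1,e},\,F,\,\mathit{not}\ (E_j\setminus S)$ for $1\le j\le r$ and $(F,S)\in\Pi_j$; and $a\leftarrow z^\sigma_{r,e}$ for $e\neq\sigma$.
- **(R7)** $N_i\cup(W\setminus T)\leftarrow c_1,\dots,c_i,\,T,\,F$ for $0\le i\le k$, $T\subseteq W$, and every set $F$ consisting of $\ell/3$ atoms from each block of $G(i,T)$. Here $N_i=\{c_{i+1}\}$ for $i<k$, and $N_k$ is the set of start atoms.

By (R1), every model of $P$ has the form $Y=A\cup S_1\cup\dots\cup S_r$ with admissible sets $S_j\subseteq E_j$. For such a $Y$ and an admissible $S$, the condition $\mathit{not}\ (E_j\setminus S)$ holds iff $S=S_j$. It follows that every such $Y$ is a model.

The reduct of (R1) holds in every subset of $Y$. By (R2) and (R3), the only model of $P^Y$ inside $Y$ that contains $a$ is $Y$. Hence every model $Y$ is $H$-total, and $M_Y(P)$ consists of the subsets of $Y\setminus\{a\}$ that satisfy the reducts of (R2) and (R4)–(R7).

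The *depth* of a set $Z$ is the largest $i\le k$ with $c_1,\dots,c_i\in Z$. We say that $Z$ *fills* a group if it has at least $\ell/3$ atoms in each block of that group. We record two facts.

- **(F1)** A set $Z$ of depth $i$ satisfies (R7) iff it does not fill $G(i,Z\cap W)$, or $i=k$ and $Z$ contains a start atom.
- **(F2)** Let $Z\in M_Y(P)$ have at least $\ell/3$ atoms in each active block. Then $((Z\cap E_j,Y\cap E_j))_{j\le r}$ is a configuration. If $z^\sigma_{0,0}\in Z$, its checksum is $\sigma$.

For (F1), observe that $Z$ satisfies all rules of (R7) that belong to a pair other than $(i,Z\cap W)$. The first part of (F2) follows from (R2) and (R4). For the second, (R6) forces $z^\sigma_{r,e}\in Z$, where $e$ is the checksum, and then $a\notin Z$ gives $e=\sigma$.

**Lemma 4.** *If every active block belongs to some group, then the checksum program $P$ is closed.*

*Proof.* Let $Y$ be a model of $P$, let $Z_1,Z_2\in M_Y(P)$, and put $I=Z_1\cap Z_2$. By Lemma 1, it suffices to show $I\in D_Y(P)$. We may assume that the depth $i$ of $Z_1$ is at most that of $Z_2$. Then $I$ has depth $i$.

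For $\nu=1,2$, put $T_\nu=Z_\nu\cap W$ and $I_\nu=I\cup T_\nu$. Since $W\cap B=\emptyset$, we have $I\preceq I_\nu$. The set $I_\nu$ satisfies the rules of $P^Y$ with head $a$, because $I_\nu\subseteq Z_\nu$ and $a\notin Z_\nu$. It also satisfies the reducts of (R2) and of the remaining rules of (R6), because these are Horn clauses that do not mention $W$. So we are done if $I_1$ or $I_2$ satisfies (R7).

Suppose that neither does. By (F1), $I$ fills both $G(i,T_1)$ and $G(i,T_2)$. Applying (F1) to $Z_1$, we find that $i=k$ and that $Z_1$ contains a start atom $z^\sigma_{0,0}$. Then $Z_2$ also has depth $k$, and by (F1) it contains a start atom $z^\tau_{0,0}$. As $I_1$ violates (R7), the set $I$ contains no start atom, so $\sigma\neq\tau$. By (R5), $I$ is disjoint from $W$ and from all counters.

If $I$ had at least $\ell/3$ atoms in every active block, then $Z_1$ and $Z_2$ would determine the same configuration, and (F2) would give $\sigma=\tau$. Hence $I$ fails to fill some group $G(i',T)$. Let
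$$Z=(I\setminus\{c_{i'+1},\dots,c_k\})\cup T.$$
This set has depth $i'$ and $Z\cap W=T$, so it satisfies (R7). It agrees with $I$ on the blocks and contains neither $a$ nor a counter atom. Therefore $Z\in M_Y(P)$. Finally, $I\preceq Z$, since $C\cap H=\emptyset$ and $W\cap B=\emptyset$. ∎

### 4.3 The Lower Bound

The next lemma makes no assumption on the groups.

**Lemma 5.** *Let $P$ be a checksum program with $r$ blocks, $s$ of them active. Every program $Q\equiv P$ of width at most $d$ satisfies*
$$|Q|\ \ge\ 2^{r\ell}\,(3/2)^{s\ell}\,2^{-O(n\log\log n/\log n)}.$$

*Proof.* For a configuration $\kappa=((F_j,S_j))_{j\le r}$, put
$$X_\kappa=C\cup F_1\cup\dots\cup F_r,\qquad Y_\kappa=A\cup S_1\cup\dots\cup S_r.$$
By Proposition 1, $D_{Y_\kappa}(P)=D_{Y_\kappa}(Q)$.

*Step 1. If $Z\in M_{Y_\kappa}(P)$ contains $X_\kappa\cap H$, then $\kappa$ has a checksum $\sigma\neq0$, and $X_\kappa\subseteq Z\subseteq X_\kappa\cup V_\sigma$.*

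The active blocks lie in $H$, so (R2) and (R4) give $Z\cap E_j=F_j$ for all $j$. Thus $Z$ fills every group. By (F1), it contains $C$ and a start atom $z^\sigma_{0,0}$. By (F2), the checksum is $\sigma$. By (R5), $Z$ avoids $W$ and the other counters.

*Step 2. If $\kappa$ has checksum $0$, then $X_\kappa\not\models Q^{Y_\kappa}$.*

By Step 1, $X_\kappa\notin D_{Y_\kappa}(P)$, and hence $X_\kappa\notin M_{Y_\kappa}(Q)$. The claim follows because $X_\kappa\subset Y_\kappa$.

*Step 3. If $\kappa$ has checksum $\sigma\ne0$, then $Q^{Y_\kappa}$ has a model $Z'$ with $X_\kappa\subseteq Z'\subseteq X_\kappa\cup V_\sigma$.*

Let $e_j=\sum_{i\le j}\chi_i(F_i,S_i)$ and $Z=X_\kappa\cup\{z^\sigma_{j,e_j}\mid0\le j\le r\}$. This set satisfies the reducts of (R2) and (R4)–(R7), so $Z\in M_{Y_\kappa}(P)$. Using $D_{Y_\kappa}(P)=D_{Y_\kappa}(Q)$ twice, we obtain
$$Z\preceq Z'\preceq Z''\qquad\text{with } Z'\in M_{Y_\kappa}(Q),\ Z''\in M_{Y_\kappa}(P).$$
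Step 1 applies to $Z''$, so both $Z$ and $Z''$ lie between $X_\kappa$ and $X_\kappa\cup V_\sigma$. Restricted to $H$ we have $Z\subseteq Z'\subseteq Z''$, and restricted to $B$ we have $Z''\subseteq Z'\subseteq Z$. Since $H\cup B=U$, the set $Z'$ lies between the same bounds.

*Step 4. Counting.*

Say that $\rho\in Q$ *catches* $\kappa$ if
$$\mathit{pos}(\rho)\subseteq X_\kappa,\qquad \mathit{hd}(\rho)\cap X_\kappa=\emptyset,\qquad \mathit{neg}(\rho)\cap Y_\kappa=\emptyset.$$
By Step 2, every configuration with checksum $0$ is caught by some rule.

Let $\rho$ catch at least one configuration. Outside the blocks, $X_\kappa$ and $Y_\kappa$ do not depend on $\kappa$. So the configurations caught by $\rho$ form a product $\Omega_1\times\dots\times\Omega_r$ of non-empty boxes.

There are $d+1$ counters, so $\mathit{hd}(\rho)$ is disjoint from some $V_\sigma$. Then $\rho$ catches no configuration with checksum $\sigma$, since otherwise the set $Z'$ of Step 3 would violate the reduct of $\rho$. Consequently no $\chi_j$ takes all values on $\Omega_j$. By Lemma 3, $\rho$ catches at most $\lambda^r$ configurations.

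The set $\Pi_1$ is itself a box, with at least $\lambda$ elements by (4). So $\chi_1$ is onto, and at least $\prod_{j\ge2}|\Pi_j|\ge3^{-\ell}\prod_j|\Pi_j|$ configurations have checksum $0$. By (4),
$$|Q|\ \ge\ \frac{2^{r\ell}(3/2)^{s\ell}}{3^\ell\,\big(\lambda(\ell+1)^2\big)^r}.$$
As $r\le n/\ell$, the denominator is $2^{O(n\log\log n/\log n)}$. ∎

It remains to choose a layout.

**Theorem 2.** *Fix $d\ge1$. For all sufficiently large $n$, all $m\ge1$, and all alphabets with $H\neq\emptyset$ and $H\cup B=U$, there is a program $P$ with at most $n^3m^4$ rules such that*

1. *$P$ is $\langle H,B\rangle$-equivalent to a normal program, and*
2. *every program of width at most $d$ that is $\langle H,B\rangle$-equivalent to $P$ has at least $\Phi(m)\cdot2^{-O(n\log\log n/\log n)}$ rules.*

*The threshold on $n$ and the implied constant depend only on $d$.*

*Proof.* Here $p=|H\setminus B|$. Put $b=\lfloor n/\ell\rfloor$. Choose $a\in H$, $W\subseteq(H\setminus B)\setminus\{a\}$ and $C\subseteq B\setminus H$ with
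$$|W|=\min\{\max\{p-1,0\},\lfloor\log n\rfloor\},\qquad k=|C|=\min\{q,b\}.$$
The number of groups is $K'=(k+1)2^{|W|}\le n^2$. If $k=b$ or $|W|=\lfloor\log n\rfloor$, then $K'\ge b$. Otherwise $K'\ge K/2$.

Reserve $(d+1)(d+2)(b+1)$ further atoms for the counters. So far $O(n/\ell)$ atoms have been set aside. Let $s_0\le b$ be the largest number of disjoint blocks that fit into the rest of $H$, and put
$$t=\lfloor(4\log m)/\ell\rfloor+1,\qquad s=\min\{s_0,K't\}.$$
Choose $s$ active blocks in the rest of $H$ and distribute them over the groups, at most $t$ to each. Form as many passive blocks as possible from the remaining atoms of $U$. Then $r\le b$, so the reserved atoms suffice, and $r\ell\ge n-O(n/\ell)$. Let $P$ be the checksum program of this layout.

The families (R1)–(R6) contain $O(n^2)$ rules. The family (R7) contains at most $K'2^{t\ell}\le n^{5/2}m^4$ rules. Hence $|P|\le n^3m^4$ for large $n$. Claim 1 follows from Lemma 4 and Theorem 1.

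If $s=s_0$, then $s\ell\ge|H|-O(n/\ell)$. Otherwise $K'\le K't<s_0\le b$, so $K'\ge K/2$. In this case $s\ell=K't\ell\ge2K\log m$, which gives $(3/2)^{s\ell}\ge m^K$. In both cases,
$$2^{r\ell}(3/2)^{s\ell}\ge\Phi(m)\cdot2^{-O(n/\ell)},$$
and Claim 2 follows from Lemma 5. ∎

## 5 Special Cases

We now consider inputs of polynomial size. The alphabets may vary with $n$.

**Corollary 1.** *Fix an integer $c\ge7$, and let $H\neq\emptyset$ and $H\cup B=U$.*

1. *If $K=o(n/\log n)$, then $\mathrm{cost}_{\langle H,B\rangle}(n^c)=2^{n\pm o(n)}$.*
2. *If $K\ge n/\log n$, then $\mathrm{cost}_{\langle H,B\rangle}(n^c)=3^{|H|}\,2^{n-|H|\pm o(n)}$.*

*Proof.* Apply Theorem 1 with $m=n^c$, and Theorem 2 with $m=n$ and $d=1$. In the first case $(n^c+n+2)^K=2^{o(n)}$. In the second, $n^K\ge2^n\ge(3/2)^{|H|}$. ∎

In the rest of this section, "the cost" means $\mathrm{cost}_{\langle H,B\rangle}(n^c)$ for such a $c$.

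### 5.1 Body-Relativized Equivalence

For $H=U$ we have $K=2^p$. As $p$ runs from $0$ to $n$, the notion passes from strong to uniform equivalence. The change in the exponent is complete very near the strong end.

**Corollary 2.** *Let $H=U$. The cost is $2^{n\pm o(n)}$ if $|U\setminus B|\le\log n-\log\log n-\omega(1)$. It is $3^{n\pm o(n)}$ if $|U\setminus B|\ge\log n-\log\log n$.*

There are $3^n$ pairs $X\subseteq Y\subseteq U$. Beyond the threshold, therefore, no rewriting has a better worst-case exponent than one that treats every such pair separately.

### 5.2 Head-Relativized Equivalence

For $B=U$ we have $K=q+1$, where $q=|U\setminus H|$.

**Corollary 3.** *Let $B=U$ and $H\neq\emptyset$. The cost is $2^{n\pm o(n)}$ if $q=o(n/\log n)$. It is $3^{n-q}\,2^{q\pm o(n)}$ if $q\ge n/\log n$.*

Along this line the cost is not monotone. It starts at $2^{n\pm o(n)}$, reaches $3^{n\pm o(n)}$ at $q=\lceil n/\log n\rceil$, and returns to $2^{n\pm o(n)}$ when one head atom is left.

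## 6 Discussion

The programs of Theorem 2 may contain many disjunctive rules. For strong and uniform equivalence, one is enough. The same holds for contexts with one body atom, even without positive recursion.

Call a program *acyclic* if the graph with edges from the head atoms of each rule to its positive body atoms has no directed cycle. *Shifting* a disjunctive fact $N\leftarrow$ means replacing it by the rules $x\leftarrow\mathit{not}\ (N\setminus\{x\})$ for $x\in N$.

**Theorem 3.** *Fix $d\ge1$ and let $n$ be large. In each case below, there is a closed program with $O(n^2)$ rules whose only non-normal rule is a disjunctive fact with $d+1$ atoms, and whose $\langle H,B\rangle$-equivalents of width at most $d$ all have at least the stated number of rules:*

1. *$2^{n-o(n)}$, for $H=B=U$;*
2. *$3^{n-o(n)}$, for $H=U$ and $B=\emptyset$;*
3. *$3^{n-o(n)}$, for $H=U$ and $|B|=1$.*

*In the third case the program can be taken acyclic, and shifting its disjunctive fact preserves uniform equivalence.*

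*Proof.* Take a layout with $W=C=\emptyset$ whose only group is empty and whose blocks cover $n-O(n/\ell)$ atoms. Its checksum program $P$ has $O(n^2)$ rules, and (R7) is just the disjunction of the start atoms.

For the first case, make all blocks passive and apply Lemmas 4 and 5.

In the other two cases, every program is closed. Indeed, if $|B|\le1$, then $Z_1\cap Z_2$ agrees on $B$ with some $Z_\nu$. Hence $Z_1\cap Z_2\preceq Z_\nu$, and Lemma 1 applies. Make all blocks active. Lemma 5 then gives the second case.

For the third case, choose the layout so that $B=\{a\}$, and let $P^-$ be $P$ without (R3). It has the same models as $P$, and they are all $U$-total. For such a model $Y$, the set $M_Y(P)$ consists of the members of $M_Y(P^-)$ that omit $a$. Moreover, $a\notin X$ and $X\preceq Z$ imply $a\notin Z$. Hence $D_Y(P)$ and $D_Y(P^-)$ agree on sets that omit $a$.

The proof of Lemma 5 compares $D_{Y_\kappa}(P)$ with $D_{Y_\kappa}(Q)$ only at the set $X_\kappa$ of Step 2 and the sets $Z$ and $Z'$ of Step 3. The first two omit $a$ by definition, and $Z'$ omits $a$ because $Z\preceq Z'$. So the same bound holds for every $Q\equiv P^-$ of width at most $d$.

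In $P^-$, block atoms occur in no head and $a$ occurs in no positive body. A counter atom depends positively only on block atoms and on counter atoms with a smaller index $j$. Thus $P^-$ is acyclic, and it stays so when facts are added. Acyclic programs are head-cycle free, and shifting preserves the answer sets of head-cycle free programs (Ben-Eliyahu and Dechter 1994). This gives uniform equivalence. ∎

Next, new atoms do not help, as long as they count in the comparison of answer sets.

**Proposition 2.** *The lower bounds of Theorems 2 and 3 remain valid if the replacement may use atoms outside $U$, with $H$ and $B$ unchanged.*

*Proof.* Let $Q$ be such a replacement for one of our programs $P$. Delete every rule with a new atom in its positive body, and erase the new atoms from the remaining rules. No rule becomes empty, since by Proposition 1 the program $Q$ has a model inside $U$. The result $Q_0$ is neither larger nor wider than $Q$. For $X\subseteq Y\subseteq U$, we have $X\models Q^Y$ iff $X\models Q_0^Y$.

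Let $R$ be a context. The answer sets of $Q\cup R$ are those of $P\cup R$, so they lie inside $U$. They are therefore exactly the answer sets of $Q_0\cup R$. Hence $Q_0\equiv P$. ∎

Consequently, for arbitrary alphabets with $H\ne\emptyset$, Theorem 2 applies with $H\cup B$ in place of the universe. For programs of size polynomial in $|H|$, it gives the lower bound $2^{|H|-o(|H|)}$ under strong equivalence relative to $H$ (where $B=H$). Under uniform equivalence relative to $H$ (where $B=\emptyset$), it gives $3^{|H|-o(|H|)}$.

## 7 Conclusion

For $H\neq\emptyset$ and $H\cup B=U$, we have determined the worst-case cost of eliminating disjunction under $\langle H,B\rangle$-equivalence, up to a factor $2^{o(n)}$ and a polynomial change in the input size. Table 1 summarizes the main cases.

| Notion | Condition | Cost, up to $2^{\pm o(n)}$ |
|---|---|---|
| strong | none | $2^n$ |
| body-relativized | $2^p=o(n/\log n)$ | $2^n$ |
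| body-relativized | $2^p\ge n/\log n$ | $3^n$ |
| uniform | none | $3^n$ |
| head-relativized | $q=o(n/\log n)$ | $2^n$ |
| head-relativized | $n/\log n\le q<n$ | $3^{n-q}\,2^q$ |

*Table 1. The cost for closed programs with at most $n^c$ rules, for fixed $c\ge7$. Here $p$ atoms are excluded from the bodies of contexts, or $q$ atoms from their heads.*

Two questions remain. First, our bounds need not match when some atoms lie outside $H\cup B$. Step 3 of Lemma 5 gives no control over such atoms, so a normal program might use them for intermediate results. In particular, we obtain no lower bound for ordinary equivalence. Second, when $K\log m$ is a small constant multiple of $n$, the polynomial gap between the input sizes in Theorems 1 and 2 affects the exponent. Closing it would give the exact shape of the two transitions.
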